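# Ignoring the Influence: The Regret of Standard LCB in Influential Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the influential bandit problem of Sato and Ito, each pull shifts the losses of all $K$ arms through a positive semi-definite matrix, and the regret can be of order $T^2$. They gave an instance on which the standard LCB algorithm, which ignores these shifts, has regret $\Omega(T^2/\log^2T)$. We ask whether this algorithm nevertheless learns the optimal mixture of arms. We show that it always does, and we determine how fast. Its worst-case regret is $\Theta(T^2\log K/\log T)$, with an explicit leading term for large $K$. On each fixed instance, the regret is either asymptotic to an explicit multiple of $T^2/\log^2T$ or smaller than $T^2$ by a power of $T$. On the instance of Sato and Ito, it is $(\frac18+o(1))T^2/\log^2T$. The logarithms arise because the pull frequencies follow a replicator-type equation in the time variable $\log t$. The analysis holds along every sample path and also covers the greedy algorithm and Gaussian Thompson sampling.

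## 1 Introduction

The most common bandit algorithms rank the arms by their average past losses and add a small correction for exploration [1]. They are designed for stationary environments. In practice, they are also run in environments that react to them, such as a user who tires of a recommended genre.

Sato and Ito [11] introduced *influential bandits* to model such reactions. Pulling arm $i$ permanently adds $A_{ij}$ to the loss of each arm $j$. The total loss is then quadratic in the pull counts, and the best strategy generally mixes several arms. They designed an algorithm with regret $O(KT\log T)$. They also showed that standard LCB, the loss version of UCB, has regret $\Omega(T^2/\log^2T)$ on one instance with two arms.

This lower bound leaves a basic point undecided. An algorithm that settles on a wrong mixture has regret of order $T^2$, and the bound falls just short of that. As far as we know, no upper bound for standard LCB other than the trivial $O(T^2)$ is available. There is little reason to expect one. The algorithm looks for a single best arm, and its estimates of the current losses have errors as large as the losses themselves.

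We therefore ask: **does an algorithm that ignores the influence still learn the optimal mixture, and at what rate?**

### 1.1 Our contribution

First, we determine the worst-case regret of standard LCB. Put $\alpha=\log K/\log T$. For all $2\le K\le T$, the worst-case regret is $\Theta(\alpha T^2)$. For $K<T$ it equals
$$
\left(\frac\alpha2-\frac{\alpha^2}{8}+O\!\left(\frac{\log\log 8K}{\log(T/K)}\right)\right)T^2 .
$$
The lower bound exceeds that of [11] by a factor of $\log K\log T$. The upper bound shows that the regret is $o(T^2)$ on every instance.

Second, we classify the fixed instances. The rate $T^2/\log^2T$ is the worst that a fixed instance can produce. It occurs exactly when the optimal total loss grows quadratically and some arm is *borderline*, meaning that it ties with the optimal mixture to first order but belongs to no optimal mixture. We compute the leading constant in this case. It depends neither on the noise nor on the exploration bonus. All other instances save a power of $T$, and every regret exponent in $(1,2)$ occurs.

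Third, we identify the mechanism. When the losses grow, the algorithm keeps all empirical means close to a common rising level. An arm with a low current loss needs many pulls to keep up with this level, so its share increases. This selection takes place in logarithmic time.

## 2 Standard LCB in Influential Bandits

We use the model of [11]. Let $K\ge2$, and let $A\in\mathbb R^{K\times K}$ be symmetric and positive semi-definite with $|A_{ij}|\le1$. Write $A_{ij}=\langle v_i,v_j\rangle$ with $\|v_i\|\le1$. Let $x(t)$ be the vector of pull counts after $t$ rounds, and let $p(t)=x(t)/t$. In round $t$ the loss vector is $l^{(t)}=l^{(1)}+Ax(t-1)$. The learner pulls an arm $i_t$ and observes $l^{(t)}_{i_t}+\xi_t$.

Standard LCB pulls each arm once. Afterwards it minimizes $\hat\mu_i-\sqrt{2\log t/x_i(t-1)}$, where $\hat\mu_i$ is the average of the past observations of arm $i$.

Put $Q(t)=\frac12x(t)^\top Ax(t)$ and $b_i=l^{(1)}_i-A_{ii}/2$. Define
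$$
y_t=Q(t)-Q(t-1)=(Ax(t-1))_{i_t}+\tfrac12A_{i_ti_t}=l^{(t)}_{i_t}-b_{i_t}.
$$
Then $|y_t|\le t$, and the total loss is $b^\top x(T)+Q(T)$, as observed in [11]. The regret $R_T$ is this total minus the least total loss of any sequence of $T$ pulls.

On the probability simplex, let
$$
f(p)=\tfrac12p^\top Ap,\qquad f^*=\min f,\qquad h(p)=f(p)-f^*,
$$
and let $p^*$ be a minimizer. Drawing $T$ arms independently from $p^*$ gives $\mathbb E\,Q(T)\le T^2f^*+T/2$. Every sequence has $Q(T)\ge T^2f^*$. Hence
$$
|R_T-T^2h(p(T))|\le(2\|b\|_\infty+1)T. \tag{1}
$$

### 2.1 Near-Greedy Sequences

Let $\mu_i(t)$ be the average of $y_r$ over the rounds $r\le t$ with $i_r=i$. We use only the following property of the algorithm.

**Definition 2.1.** A sequence of pulls is *near-greedy with constant $B$* if its first $K$ rounds pull each arm once and
$$
\mu_{i_t}(t-1)\le\min_j\mu_j(t-1)+\beta_t\qquad(t>K),
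$$
where $(\beta_t)_{t\ge K}$ is nondecreasing and $1\le\beta_t\le B\sqrt t$. We write $M=\max\{K,B^2\}$.

**Proposition 2.2.** If $\|l^{(1)}\|_\infty\le1$ and $|\xi_t|\le1$, standard LCB is near-greedy with $B=5$. If $l^{(1)}$ is arbitrary and the noise has conditional mean zero and conditional variance at most $\varsigma^2$, it is almost surely near-greedy, with $\mathbb EM=O(K+K\varsigma^2+\|l^{(1)}\|_\infty^2)$.

*Proof.* Let $\Xi$ be the supremum, over $i$ and $n$, of the absolute average of the first $n$ noise terms of arm $i$. Then $|\hat\mu_i-\mu_i|\le\|b\|_\infty+\Xi$, so we may take
$$\beta_t=2\|b\|_\infty+2\Xi+\sqrt{2\log t}.$$
In the bounded case, this is at most $5+\sqrt t\le5\sqrt t$. In the other case, Doob's inequality bounds the expected squared supremum for one arm over $2^k\le n<2^{k+1}$ by $8\varsigma^22^{-k}$. Thus $\mathbb E\,\Xi^2\le16K\varsigma^2$. ∎

The greedy algorithm is near-greedy for the same reason. So, almost surely, is Gaussian Thompson sampling, which minimizes $\hat\mu_i+Z_{i,t}/\sqrt{x_i(t-1)}$ after the initial pulls. Indeed, its standard normal variables satisfy $\max_i|Z_{i,t}|=O(\sqrt{\log t})$ almost surely.

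For $t\ge K$, define the *level*
$$
m(t)=\max\Big\{0,\ \max_{K\le r\le t}\min_i\mu_i(r)\Big\}.
$$
Since $\min_i\mu_i(r)\le Q(r)/r\le r/2$, we have $0\le m(t)\le t/2$.

We often consider a block of rounds from $t\ge K$ to $t'=t+D$. Unprimed quantities are evaluated at $t$ and primed ones at $t'$. For such a block we write
$$
d=x'-x,\qquad g=Ax,\qquad U_i=g_i+D-m .
$$

**Lemma 2.3.** A near-greedy sequence satisfies, for every block and every arm $i$,
$$
x_i\mu_i\le x_i(m+\beta_t)+t,\qquad Q(t)/t\le m+\beta_t+K, \tag{2}
$$
$$
x_i(m'-m-\beta_t)-t\le d_i\,(g_i+D-m')_+ . \tag{3}
$$

*Proof.* Apply Definition 2.1 to the last pull of arm $i$ up to time $t$. The earlier values of $y$ on this arm sum to at most $(x_i-1)(m+\beta_t)$, and the last value is at most $t$. This gives the first inequality. Summing over $i$ gives the second.

Inequality (3) is trivial if $m'=m$. Otherwise, choose $r\in(t,t']$ with $\min_j\mu_j(r)=m'$, and put $n=x_i(r)-x_i\le d_i$. Each pull of arm $i$ in the block has $y\le g_i+D$. Therefore
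$$
(x_i+n)m'\le x_i(r)\mu_i(r)\le x_i(m+\beta_t)+t+n(g_i+D),
$$
which implies (3). ∎

We also need to track one arm from pull to pull. Fix an arm $i$ and a number $Y\ge K$. Let $Y_n$ be the maximum of $Y$ and the values of $\mu_i$ after $1,\dots,n$ pulls. Then $Y_1=Y$ and $m(t)\le Y_{x_i(t)}$. If the $(n+1)$-th pull has $y\le\lambda Y_n$ with $\lambda\ge1$, then
$$
Y_{n+1}\le Y_n\Big(1+\frac{\lambda-1}{n+1}\Big). \tag{4}
$$

### 2.2 Worst-Case Regret

Define
$$
\Gamma(\alpha)=\frac{\alpha}{2}-\frac{\alpha^2}{8}=\frac{1-(1-\alpha/2)^2}{2}.
$$
We begin with the lower bound. It needs only a matrix of rank one, and it holds without noise.

**Proposition 2.4.** For every $B$ there are $c,C>0$ with the following property. Let $2\le K\le T$ and $\alpha=\log K/\log T$. There is an instance with $\|l^{(1)}\|_\infty\le1$ on which every near-greedy sequence with constant $B$ satisfies
$$
\frac{R_T}{T^2}\ge\max\Big\{c\,\alpha,\ \Gamma(\alpha)-C\,\frac{\log\log8K}{\log T}\Big\}.
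$$

*Proof.* Constants depend only on $B$. Take scalars $v_1=\theta\in[\frac12,1]$ and $v_2=\dots=v_K=1$, and take $b=0$. The total loss after $t$ rounds is $s(t)^2/2$, where
$$s(t)=t-(1-\theta)x_1(t)\in[t/2,t].$$
It is optimal to pull only arm 1. With $p_1=p_1(T)$,
$$
\frac{R_T}{T^2}=\frac{(1-(1-\theta)p_1)^2-\theta^2}{2}\ge\max\Big\{\theta(1-\theta)(1-p_1),\ \frac{1-\theta^2}{2}-(1-\theta)p_1\Big\}. \tag{5}
$$

*Many arms.* Let $s_n$ be the value of $s$ just before the $n$-th pull of arm 1, and let $W_n=s_1+\dots+s_n$. If the $(n+1)$-th pull occurs in round $t+1$, then
$$
\theta W_n/n\le\mu_1(t)\le Q(t)/t+B\sqrt{t+1}\le s_{n+1}/2+B\sqrt{t+1}.
$$
Since $t+1\le3s_{n+1}$ and $s_{n+1}\ge n/2$, we obtain $s_{n+1}(1+5B/\sqrt n)\ge2\theta W_n/n$. Thus, for $n\ge2$,
$$
\log(W_{n+1}/W_n)\ge2\theta/n-Cn^{-3/2}.
$$
As $W_2\ge K/2$, this gives $W_n\ge cKn^{2\theta}$ for $n\ge2$.

For $n=x_1(T)$ we also have $W_n\le nT$. Hence $n^{2\theta-1}\le C_0T/K$ for a constant $C_0\ge1$, and this also holds if $n=1$. Since $n\le T$, it follows that
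$$
p_1\le C_0T^{2-2\theta}/K.
$$
Choose $\theta$ so that $T^{2-2\theta}=K/(C_0\log K)$. If $K$ is at least a suitable constant $K_0$, then $\alpha/4\le1-\theta\le\alpha/2$ and $p_1\le1/\log K\le1/2$. Moreover,
$$
\theta=1-\frac\alpha2+\frac{\log(C_0\log K)}{2\log T}.
$$
Both claims now follow from (5).

*Few arms.* For $K<K_0$, the second claim is trivial when $C$ is large. For the first, take $\theta=1-1/(4\log T)$. Since $Q(t)\ge\theta^2t^2/2$, inequality (2) gives
$$t+1\le2m(t)/\theta^2+C\sqrt t,$$
and hence $t\le C(m(t)+1)$.

Track arm 2 with $Y=K$. For $t\ge K$ and $n=x_2(t)$, we have $t\le CY_n$ and $\sqrt t\le t/\sqrt n$. Thus $y_{t+1}\le(2/\theta^2+C/\sqrt n)Y_n$, and (4) yields $Y_n\le Cn^{2/\theta^2-1}$. Consequently,
$$
T\le C\,x_2(T)\,T^{2/\theta^2-2}\le C'x_2(T).
$$
So $1-p_1\ge1/C'$, and (5) gives $R_T\ge cT^2/\log T$. ∎

The matching upper bound is our first main result.

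**Theorem 2.5.** There is an absolute constant $C$ such that every near-greedy sequence, on every instance, satisfies
$$
h(p(T))\le\Gamma\Big(\frac{\log M}{\log T}\Big)+C\,\frac{\log\log8M}{\log(T/M)}\qquad(T>M).
$$
In particular, $h(p(T))=O(\log M/\log T)$ for all $T\ge2$.

One might try to regard $\hat\mu_i$ as an estimate of $l_i^{(t)}$ and repeat the Frank–Wolfe analysis of [11]. This fails because the estimation error is of order $t$ and differs between arms. We instead use (3) to show that raising the level forces $\sum_ip_i^*\log x_i$ to increase. This sum can never exceed $\log t$.

Two lemmas prepare the argument. The first shows that progress is almost never lost. Write $F(t)=m(t)/t$.

**Lemma 2.6.** For integers $M\le t\le T$, we have $f(p(T))\le F(t)+110(M/t)^{1/4}$.

*Proof.* Consider a block with $t\ge M$ and $D\le\lceil t^{3/4}M^{1/4}\rceil$. Put $\beta=\sqrt{Mt}$. Each of $\beta_t$, $K$ and $Kt/\beta$ is at most $\beta$. Also $D\le t$ and $D^2/t\le4\beta$. We claim that
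$$
m'-m\le Dm/t+12\beta. \tag{6}
$$

Let $\delta=m'-m-\beta$. We may assume $\delta>2\beta$. Put $\bar x_i=(x_i-t/\delta)_+$, so that $\sum_i(x_i-\bar x_i)\le Kt/\delta\le t/2$. Whenever $\bar x_i>0$, inequality (3) gives $U_i>0$ and $\delta\bar x_i\le d_iU_i$. By Cauchy–Schwarz,
$$
(\delta-2K)t^2\le\delta\Big(\sum_i\bar x_i\Big)^2\le D\sum_i\bar x_iU_i .
$$
Using $U_i\ge-2t$ and then (2),
$$
\sum_i\bar x_iU_i\le2Q(t)+t(D-m)+2Kt^2/\delta\le t(m+D+5\beta).
$$
Thus $\delta\le Dm/t+11\beta$, which proves (6). It follows that $F'\le F+12\sqrt{M/t}$.

Now divide $[t,T]$ into blocks of the maximal allowed length, shortening the last one if necessary. Let $r_k=(M/t_k)^{1/4}$, where $t_k$ is the start of block $k$. Every full block satisfies
$$r_{k+1}\le r_k(1+r_k)^{-1/4}\le r_k-r_k^2/8.$$
Hence $\sum_kr_k^2\le9r_1$, and $F(T)\le F(t)+108r_1$. Finally, (2) gives $f(p(T))\le F(T)+2r_1$. ∎

The second lemma shows that no arm is abandoned while the total loss is large.

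**Lemma 2.7.** Let $0<\phi\le f(p(T))$, $t_0=\lceil M(220/\phi)^4\rceil$ and $\Lambda=3/\sqrt\phi$. For every arm $i$ and all $t_0\le t\le T$,
$$x_i(t)\ge\Big(\frac{\phi t}{2t_0}\Big)^{1/\Lambda}.$$

*Proof.* For $t_0\le t\le T$, Lemma 2.6 gives $m(t)\ge\phi t/2\ge2\sqrt{Mt}\ge4$. By (2),
$$2Q(t)\le4tm(t)\le8m(t)^2/\phi.$$
Since $(Ax)_j=\langle v_j,\sum_kx_kv_k\rangle\le\sqrt{2Q}$, we get $y_{t+1}\le\sqrt{2Q(t)}+\frac12\le\Lambda m(t)$. For $t<t_0$, we have $y_{t+1}\le t_0$.

Thus (4) applies up to time $T$ with $Y=t_0$ and $\lambda=\Lambda$. It gives $Y_n\le t_0n^\Lambda$. Therefore $\phi t/2\le m(t)\le t_0x_i(t)^\Lambda$. ∎

*Proof of Theorem 2.5.* Let $\phi=f(p(T))\le\frac12$. We may assume $\phi>0$. Put
$$\ell=\log\log8M\ge1,\qquad G=(2\sqrt{f^*\phi}-\phi)_+.$$
The main step is to prove
$$
\phi\log(T/M)\le G\log T+C\ell. \tag{7}
$$

*Choice of blocks.* Take $t_0$ and $\Lambda$ from Lemma 2.7, and set
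$$
\eta(t)=\Big(\frac{2t_0}{\phi t}\Big)^{1/(2\Lambda)},\qquad\epsilon=\frac{\phi}{\log8M}<\frac15.
$$
Let $t_1$ be the least positive integer with $\eta(t_1)\le\epsilon$. Then
$$
\phi\log(t_1/M)\le\phi\big(C+5\log(1/\phi)+2\Lambda\log(1/\epsilon)\big)\le C'\ell. \tag{8}
$$
This proves (7) if $T\le t_1$, so assume $T>t_1$. For $t_1\le t\le T$, Lemma 2.7 and $\Lambda\ge2$ give
$$
1/x_i(t)\le\eta(t)^2,\qquad M/t\le\eta(t)^4. \tag{9}
$$

Let $\eta_k=\eta(t_k)$ and $t_{k+1}=\min\{T,\ t_k+\lceil\eta_kt_k\rceil\}$, stopping at $T$. By (9), $\eta_kt_k\ge1$, so block $k$ has length at most $2\eta_kt_k\le t_k$. On a full block, $\eta_k\le2\log(t_{k+1}/t_k)$ and $\eta_k\le2\eta(t)$. Therefore
$$
\sum_k\eta_k^2\le\epsilon^2+4\int_{t_1}^\infty\eta(t)\frac{dt}{t}\le\epsilon^2+8\Lambda\epsilon\le9. \tag{10}
$$

*One block.* Let $\Phi(t)=\sum_ip_i^*\log x_i(t)$. This function is nondecreasing and lies in $[0,\log t]$. Fix a block, write $\eta=\eta(t)$, and put $\delta=m'-m-2\eta^2t$.

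Suppose $\delta>0$. By (3) and (9), $x_i\delta\le d_i(g_i+D-m')$ for every $i$. Adding $d_i\delta\le d_i(m'-m)$ gives $x_i'\delta\le d_iU_i$. Hence $U_i>0$ and $\delta\le U_i\log(x_i'/x_i)$. By Cauchy–Schwarz,
$$
\delta\le(\Phi'-\Phi)\sum_ip_i^*U_i .
$$
Let $\tilde F=F+110\eta$. By Lemma 2.6, $\tilde F\ge\max\{\phi,f(p(t))\}$. Since $A$ is positive semi-definite, $p^{*\top}Ap(t)\le2\sqrt{f^*\tilde F}$. The function $u\mapsto2\sqrt{f^*u}-u$ decreases on $[f^*,\infty)$, so
$$
\frac1t\sum_ip_i^*U_i\le2\sqrt{f^*\tilde F}-\tilde F+112\eta\le G+112\eta.
$$
We conclude that
$$
(m'-m)/t\le(G+112\eta)(\Phi'-\Phi)+2\eta^2. \tag{11}
$$
This also holds when $\delta\le0$.

For a bound in the other direction, Lemma 2.6 gives $F'\ge\phi-110\eta$. Also $F'\ge0$ and $\log(t'/t)\le D/t\le2\eta$. Thus
$$
(m'-m)/t=F'-F+F'D/t\ge F'-F+\phi\log(t'/t)-220\eta^2. \tag{12}
$$

*Summation.* The sequence $\eta_k$ decreases, and $\log t-\Phi(t)\ge0$. Summation by parts, followed by (8) and (10), gives
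$$
\sum_k\eta_k\big(\Phi(t_{k+1})-\Phi(t_k)\big)\le\eta_1\log t_1+\sum_k\eta_k\log\frac{t_{k+1}}{t_k}\le C\ell.
$$
Summing (11) and (12) over the blocks now yields $\phi\log(T/t_1)\le G\log T+C\ell$. Adding (8) proves (7).

*Conclusion.* Put $r=\sqrt{f^*/\phi}$, $\alpha=\log M/\log T$ and $r_0=1-\alpha/2$. If $r\le\frac12$, then $G=0$, and (7) gives $h(p(T))\le\phi\le C\ell/\log(T/M)$. Otherwise $G=\phi(2r-1)$, and (7) reads $2\phi(r_0-r)\le C\ell/\log T$. Then
$$
h(p(T))=\phi(1-r_0^2)+\phi(r_0-r)(r_0+r)\le\Gamma(\alpha)+C\ell/\log T.
$$
The last assertion of the theorem follows when $T\ge M^2$. For smaller $T$, it follows from $h\le\frac12$. ∎

Combining (1), Propositions 2.2 and 2.4, and Theorem 2.5 gives the worst-case regret. For $K<25$, only the last assertion of Theorem 2.5 is needed.

**Corollary 2.8.** Let $\mathcal R(K,T)$ be the supremum of the expected regret of standard LCB over all instances with $\|l^{(1)}\|_\infty\le1$ and $|\xi_t|\le1$. Put $\alpha=\log K/\log T$. Then $\mathcal R(K,T)=\Theta(\alpha T^2)$ for $2\le K\le T$. For $K<T$,
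$$
\Big|\frac{\mathcal R(K,T)}{T^2}-\frac\alpha2+\frac{\alpha^2}{8}\Big|\le C\,\frac{\log\log8K}{\log(T/K)}.
$$
All constants are absolute.

**Remark (Unbounded noise).** We have $\mathbb E\log M\le\log\mathbb EM$. By Proposition 2.2, the bound $\mathbb ER_T=O(T^2\log K/\log T)$ therefore also holds for centered noise of bounded conditional variance.

### 2.3 Regret on a Fixed Instance

The instance in Proposition 2.4 depends on $T$. We now fix an instance and a near-greedy sequence, and let $T\to\infty$. Implicit constants and the exponents called $\gamma$ may depend on both. For the algorithms of Section 2.1, the statements hold almost surely.

Define
$$
a_i(p)=(Ap)_i-f(p),\qquad H(p)=\Big(\sum_j\frac{p_j}{a_j(p)}\Big)^{-1}.
$$
Up to a bounded term, $ta_i(p(t))$ is the current loss of arm $i$ minus the average loss incurred so far.

**Proposition 2.9.** Suppose $f^*>0$. There are $\gamma>0$ and a continuous, piecewise smooth curve $q$ in the simplex such that $p_i(t)=q_i(\log t)(1+O(t^{-\gamma}))$. For large $\tau$, all $a_i(q(\tau))$ are at least $f^*/2$, and
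$$
\frac{d}{d\tau}\log q_i=\frac{H(q)}{a_i(q)}-1+O(e^{-\gamma\tau}). \tag{13}
$$

Equation (13) is a replicator equation in which arm $i$ has fitness $1/a_i$, normalized by the mean fitness.

To state its consequences, let $w=\sum_ip_i^*v_i$. This is the unique point of least norm in the convex hull of the $v_i$. The *gap* of arm $i$ is
$$
\Delta_i=\langle v_i-w,w\rangle=(Ap^*)_i-2f^*\ge0 .
$$
Let $S$ be the union of the supports of all minimizers of $f$. Every arm in $S$ has gap zero. The set of *borderline* arms is
$$J=\{i\notin S:\Delta_i=0\}.$$
If $J\neq\emptyset$, let $\rho$ be the distance between the convex hull of $\{v_i:i\in J\}$ and the affine hull of $\{v_i:i\in S\}$.

**Theorem 2.10.** Every near-greedy sequence satisfies the following.

**(a)** If $f^*>0$ and $J\ne\emptyset$, then $\rho>0$ and
$$
\lim_{T\to\infty}\frac{R_T\log^2T}{T^2}=\frac{(f^*)^2}{2\rho^2}.
$$

**(b)** If $f^*>0$ and $J=\emptyset$, then $R_T=O(T^{2-\gamma})$ for some $\gamma>0$, and every arm satisfies $x_i(T)=\Theta(T^{f^*/(f^*+\Delta_i)})$. If also $|S|=1$, then $R_T=\Theta(T^{1+f^*/(f^*+\Delta)})$, where $\Delta$ is the smallest positive gap.

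**(c)** If $f^*=0$, then $R_T=O(T^{3/2}\beta_T^{1/2})=O(T^{7/4})$.

*Proof sketch.* When $f^*>0$, Theorem 2.5 and Lemma 2.7 imply that all empirical means are eventually almost equal. Taking differences of this relation gives (13). In the time $\tau=\log t$, arms with positive gaps die out exponentially, and imbalances within $S$ are corrected at an exponential rate. A borderline arm is penalized only in proportion to the total share $\sigma$ of such arms. This gives $d\sigma/d\tau\sim-\rho^2\sigma^2/f^*$ and $h\sim\rho^2\sigma^2/2$. Appendix A contains complete proofs of Proposition 2.9 and Theorem 2.10.

## 3 Related Work

The closest work is [11], which supplies the model, the quadratic form of the total loss, and the first lower bound for standard LCB. Its algorithm uses only the latest observation of each arm. Algorithms for switching and rotting bandits also discount or discard old observations [6, 12]. Our results describe what happens when nothing is discarded. Berthet and Perchet [4] minimize a convex function of the pull frequencies by an optimistic Frank–Wolfe method. They assume increasingly accurate estimates of the current gradient, which empirical means do not provide here.

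Kalvit and Zeevi [8] determine the pull frequencies of UCB in stationary bandits, where the limits are those that balance the indices. We also use a balance of indices, although here the growth of the losses determines it and the bonus is negligible. Shah, Blanchet and Johari [13] study UCB under positive externalities and show that it can lock onto a wrong arm. Theorem 2.5 shows that positive semi-definite influence never leads to a persistently wrong mixture.

Replicator equations are known to describe randomized reinforcement rules [3, 5] and models of melioration [9]. In our setting, the equation comes from deterministic comparisons of averages. The potential $\sum_ip_i^*\log p_i$ is the classical Lyapunov function for such equations [7], and the same potential gives the factor $\log K$ in entropic mirror descent [2]. Slow algebraic convergence at degenerate equilibria is also known for selection dynamics [10]. These results do not imply Theorem 2.5, which must hold uniformly over instances, including at times when some $a_i$ is negative and (13) does not apply.

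## 4 Examples

### 4.1 The Instance of Sato and Ito

Let $A=\begin{pmatrix}1&1\\1&2\end{pmatrix}$ and $l^{(1)}=(1,1)$, without noise. Halving all losses preserves the near-greedy property, and the constant in Theorem 2.10(a) scales linearly, so the theorem applies. Here $f^*=\frac12$, $S=\{1\}$, $J=\{2\}$ and $\rho=\|v_2-v_1\|=1$. Hence
$$
R_T\sim\frac{T^2}{8\log^2T}.
$$
The lower bound of [11], whose proof gives the constant $1/800$, thus has the correct order on this instance.

As an illustration, the main term of (13) predicts that arm 2 is pulled at rate $p_2(1+p_2)/(1+3p_2)$. The appendix of [11] reports its 18th pull in round 98, where this formula gives a spacing of about $7.1$ rounds. The reported 19th pull is in round 105.

### 4.2 Every Exponent Between One and Two

Take scalars $v_1=\theta\in(0,1)$ and $v_2=1$. Then $f^*=\theta^2/2$ and $\Delta_2=\theta(1-\theta)$. Theorem 2.10(b) gives
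$$R_T=\Theta\big(T^{2/(2-\theta)}\big).$$
The exponent ranges over all of $(1,2)$. In particular, the regret exponent increases as the two arms become more alike.

## 5 Discussions

### 5.1 Limitation: Indefinite Interactions

Positive semi-definiteness cannot be dropped. Let $A=\operatorname{diag}(-\frac12,-1)$ and $l^{(1)}=(-1,1)$, without noise. Suppose arm 2 has been pulled only once before round $t\ge3$. Its index is $1-\sqrt{2\log t}\ge-t/4$, while the index of arm 1 is at most $-(t+1)/4$. By induction, LCB never returns to arm 2, and its regret is $T^2/4+O(T)$.

### 5.2 Limitation: Polynomial Rates and Small Horizons

We have not determined the exact exponent in case (b) when $|S|>1$, or in case (c). The absolute constant in Theorem 2.5 is large, and we have run no simulations. The theorem also gives no reason to prefer standard LCB to the algorithm of [11]. For fixed $K$, reducing the worst-case value of $R_T/T^2$ by a large constant factor requires raising the horizon to a power.

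## 6 Conclusion

We asked whether an algorithm that ignores influence still learns the optimal mixture, and obtained the following answers.

- Standard LCB and all other near-greedy algorithms have subquadratic regret on every positive semi-definite instance (Theorem 2.5).
- The worst-case regret of standard LCB is $\Theta(T^2\log K/\log T)$, with an explicit leading term for large $K$ (Corollary 2.8).
- When the optimal loss grows quadratically, the pull frequencies follow a replicator equation in logarithmic time (Proposition 2.9).
- On a fixed instance, the regret is asymptotic to an explicit multiple of $T^2/\log^2T$, or it is polynomially smaller (Theorem 2.10).

## A Proofs of Proposition 2.9 and Theorem 2.10

Put $u_i=v_i-w$ and $z(p)=\sum_ip_iu_i$. Expanding $f(p)=\frac12\|w+z\|^2$ and $(Ap)_i=\langle w+u_i,w+z\rangle$ gives
$$
h(p)=\sum_ip_i\Delta_i+\tfrac12\|z\|^2,\qquad a_i(p)=f^*+\Delta_i+\langle u_i,z\rangle-\tfrac12\|z\|^2. \tag{14}
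$$
Also $\sum_ip_ia_i(p)=f(p)$. By Theorem 2.5, $h(p(t))\to0$. Hence $z\to0$ and $a_i\to f^*+\Delta_i$ along the sequence, and $p_i(t)\to0$ whenever $\Delta_i>0$.

### A.1 Proof of Proposition 2.9

Lemma 2.7 applies with $\phi=f^*$ for every $T$. It gives $x_i(t)\ge ct^{2\gamma}$, where $\gamma=\sqrt{f^*}/6<1/4$.

*The means are almost equal.* Put $\nu(t)=Q(t)/t=(f^*+o(1))t$. The level satisfies
$$m(t)\le\max_{r\le t}\nu(r)=(f^*+o(1))t,$$
and it tends to infinity by (2). On the other hand, $y_{t+1}\ge(2f^*-o(1))t$. Thus $y_{t+1}\ge m(t)$ for large $t$.

There are arbitrarily large times with $m(t)=\min_i\mu_i(t)$. After a sufficiently large such time, no new value lies below the level, so the equality persists. By (2),
$$0\le\mu_i-m\le\beta_t+t/x_i=O(t^{1-2\gamma}).$$
Since $\nu$ is a weighted average of the $\mu_i$,
$$
\mu_i(t)=\nu(t)+O(t^{1-2\gamma}). \tag{15}
$$

*One block.* Take consecutive blocks of length $D=\lceil t^{1-\gamma}\rceil$. We have
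$$x_i'\mu_i'-x_i\mu_i=d_i(g_i+O(D)).$$
Moreover, $\nu(t+1)-\nu(t)=(y_{t+1}-\nu(t))/(t+1)$ is bounded, so $\omega=(\nu'-\nu)/D$ is bounded. Substituting (15) gives
$$
d_i\big(g_i-\nu+O(D)\big)=x_i\big(\omega D+O(t^{1-2\gamma})\big).
$$
Here $g_i-\nu=ta_i(p)$, and $a_i(p)$ is bounded away from zero. Therefore
$$d_i/D=p_i\big(\omega/a_i(p)+O(t^{-\gamma})\big).$$
Summing over $i$ shows that $\omega=H(p)+O(t^{-\gamma})$. Hence
$$
\frac{d_i}{Dp_i}=\frac{H(p)}{a_i(p)}+O(t^{-\gamma}). \tag{16}
$$

*Interpolation.* Let $\tilde x$ interpolate $x$ linearly between the ends of the blocks, and set $q(\tau)=e^{-\tau}\tilde x(e^\tau)$. By (16), $d_i/x_i=O(t^{-\gamma})$. Within a block, both $p_i$ and $q_i$ therefore stay within a factor $1+O(t^{-\gamma})$ of their common initial value. Finally, $\frac{d}{d\tau}\log q_i=d_i/(Dq_i)-1$ inside the block. The functions $H/a_i$ are Lipschitz where all $a_j\ge f^*/2$, so (16) implies (13). ∎

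### A.2 Proof of Theorem 2.10(a) and (b)

Write $\partial=d/d\tau$, and evaluate $f,h,z,a_i,H$ at $q(\tau)$ for large $\tau$. The symbol $\mathcal E$ denotes any quantity that is $O(e^{-c\tau})$ for some $c>0$.

By (14), $H\to f^*$. Hence (13) gives
$$
\partial\log q_i\to-\frac{\Delta_i}{f^*+\Delta_i}. \tag{17}
$$
In particular, $q_i=\mathcal E$ and $\partial q_i=\mathcal E$ whenever $\Delta_i>0$.

*Step 1: The arms in $S$ keep positive shares.* By averaging minimizers, choose $p^*$ with support $S$. From (13),
$$
\partial f=\sum_iq_i\Big(\frac H{a_i}-1\Big)(a_i+f)+\mathcal E=H-f+\mathcal E.
$$
By (14), $\sum_ip_i^*a_i=f^*-\frac12\|z\|^2\le f$. Jensen's inequality now gives
$$
\partial\sum_ip_i^*\log q_i\ge H/f-1+\mathcal E=\partial\log f+\mathcal E.
$$
Since $f\ge f^*>0$, the sum $\sum_ip_i^*\log q_i$ is bounded below. Thus $q_i\ge c>0$ for all $i\in S$.

*Step 2: The imbalance within $S$.* Let $V=\operatorname{span}\{u_i:i\in S\}$. Let $\chi$ be the projection of $z$ onto $V$, and let $\bar u_i$ be the projection of $u_i$ onto $V^\perp$. Put $\sigma=\sum_{i\in J}q_i$. Then
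$$
z=\chi+\sum_{i\in J}q_i\bar u_i+\mathcal E. \tag{18}
$$
Expand $1/a_i$ using (14). Since $\sum_iq_i\langle u_i,z\rangle=\|z\|^2$, we find $H=f^*+O(\|z\|^2)+\mathcal E$. Hence
$$
\partial\log q_i=-\langle u_i,z\rangle/f^*+O(\|z\|^2)+\mathcal E\qquad(i\in S\cup J). \tag{19}
$$
For $i\in S$ we have $\langle u_i,z\rangle=\langle u_i,\chi\rangle$. By (18) and (19),
$$
\tfrac12\partial\|\chi\|^2=\langle\chi,\partial z\rangle\le-\frac1{f^*}\sum_{i\in S}q_i\langle u_i,\chi\rangle^2+C\|\chi\|\big(\|\chi\|^2+\sigma^2\big)+\mathcal E.
$$
By Step 1, the sum is at least $c\|\chi\|^2$. Since $\chi\to0$, Young's inequality gives
$$
\partial\|\chi\|^2\le-c\|\chi\|^2+C\sigma^4+\mathcal E. \tag{20}
$$

*Step 3: Part (b).* If $J=\emptyset$, then $\sigma=0$, and (20) implies $\chi=\mathcal E$. By (18) and (14), $z=\mathcal E$ and $h=\mathcal E$. Proposition 2.9 and (1) give $R_T=O(T^{2-\gamma})$ for some $\gamma>0$.

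The error in (17) is now exponentially small, and therefore integrable. This gives $x_i(T)=\Theta(T^{f^*/(f^*+\Delta_i)})$.

If $S=\{j\}$, then $u_j=0$. Thus $\|z(p)\|=O(\sum_{i\ne j}p_i)$, and (14) gives $h(p)=\Theta(\sum_{i\ne j}p_i)$. The last claim of (b) follows from (1).

*Step 4: The total borderline share.* Suppose from now on that $J\ne\emptyset$. The affine hull of $\{v_i:i\in S\}$ is $w+V$. Hence $\rho$ is the least norm in the convex hull of $\{\bar u_i:i\in J\}$.

If $\rho=0$, then $\sum_{i\in J}r_iu_i=\sum_{i\in S}c_iu_i$ for a probability vector $r$ on $J$ and real numbers $c_i$. Extend $r$ and $c$ by zero. For small $\epsilon>0$, the vector $p^*+\epsilon(r-c)$ is nonnegative. Its normalization has $z=0$, so it is a minimizer whose support meets $J$. This is impossible, and therefore $\rho>0$. Since $z\to0$, equation (18) implies $\sigma\to0$.

By (17), $\partial\log\sigma\to0$. Thus $\mathcal E=o(\sigma^k)$ for every $k$. By (20), the ratio $N=\|\chi\|^2/\sigma^4$ eventually satisfies $\partial N\le-cN/2+2C$. Hence $\chi=O(\sigma^2)$.

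Put $r_i=q_i/\sigma$ for $i\in J$, and put $\psi=\sum_{i\in J}r_i\bar u_i$. Then $z=\sigma\psi+O(\sigma^2)$, and (19) becomes
$$\partial\log q_i=-\sigma\langle\bar u_i,\psi\rangle/f^*+O(\sigma^2)\qquad(i\in J).$$
Averaging with weights $r_i$ gives $\partial\log\sigma=-\sigma\|\psi\|^2/f^*+O(\sigma^2)$. Therefore
$$
\partial\frac1\sigma=\frac{\|\psi\|^2}{f^*}+O(\sigma),\qquad
\partial\log r_i=\frac{\sigma}{f^*}\big(\|\psi\|^2-\langle\bar u_i,\psi\rangle\big)+O(\sigma^2). \tag{21}
$$
Since $\rho\le\|\psi\|\le2$, it follows that $\sigma=\Theta(1/\tau)$ and $\partial\psi=O(1/\tau)$.

*Step 5: The constant.* Choose a probability vector $r^*$ on $J$ such that $\psi^*=\sum_ir_i^*\bar u_i$ has norm $\rho$. Since $\langle\psi^*,\psi\rangle\le\frac12(\rho^2+\|\psi\|^2)$, equation (21) gives
$$
\partial\sum_{i\in J}r_i^*\log r_i\ge\frac{\sigma}{2f^*}\big(\|\psi\|^2-\rho^2\big)-\frac{C}{\tau^2}.
$$
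The differentiated sum is at most zero. Consequently,
$$\int^\infty\big(\|\psi\|^2-\rho^2\big)\,\frac{d\tau}{\tau}<\infty.$$
As a function of $\log\tau$, the quantity $\|\psi\|^2-\rho^2$ is thus nonnegative, integrable and Lipschitz. By Barbalat's lemma, which says that an integrable uniformly continuous function on a half-line tends to zero, we get $\|\psi\|\to\rho$.

Now (21) gives $\sigma\sim f^*/(\rho^2\tau)$, and (14) gives
$$
h=\tfrac12\sigma^2\big(\rho^2+o(1)\big)\sim\frac{(f^*)^2}{2\rho^2\tau^2}.
$$
Setting $\tau=\log T$ and applying Proposition 2.9 and (1) proves (a). ∎

### A.3 Proof of Theorem 2.10(c)

Choose $\varrho\in(0,1]$ such that, for every nonempty $I\subseteq[K]$, the convex hull of $\{v_i:i\in I\}$ either contains $0$ or has distance at least $\varrho$ from $0$.

Let $I=\{i:p_i(t)\ge\varrho/(4K)\}$. The remaining arms have total share at most $\varrho/4$. Hence the convex hull of $\{v_i:i\in I\}$ contains a point of norm at most
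$$\tfrac43\big(\sqrt{2f(p(t))}+\varrho/4\big).$$
Since $f(p(t))\to f^*=0$, this is less than $\varrho$ from some time $t_*$ on. The hull then contains $0$. So some $i\in I$ has $g_i=\langle v_i,\sum_jx_jv_j\rangle\le0$.

Apply (3) to this arm, and put $c_T=\beta_T+4K/\varrho$. Every block of length $D$ within $[t_*,T]$ satisfies either $m'<D$ or $m'\le m+c_T$. Divide $[t_*,T]$ into at most $\lceil T/L\rceil$ blocks of length at most $L=\lceil\sqrt{Tc_T}\rceil$. Then
$$
m(T)\le\max\{m(t_*),L\}+c_T\lceil T/L\rceil=O\big(\sqrt{T\beta_T}\big).
$$
By (2), $Q(T)=O(T^{3/2}\beta_T^{1/2})$. Since $f^*=0$, inequality (1) completes the proof. ∎
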